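\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Elastic Timers: The Worst-Case Cost of a Hard Capacity in Dynamic Content Caching Is $\Theta(B^{-2/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For dynamic content with Poisson requests, known rates and linear aging costs, Abolhassani, Eryilmaz and Hou showed that constant eviction timers are optimal when only the average cache occupancy is constrained. We show that almost the same cost is achievable by a cache that never exceeds its capacity, and we determine the worst-case order of the difference. Let $B\ge 64$ be the capacity in units of the largest item. Our policy counts the timers down at speeds that depend on the free space. It loses at most a fraction $3B^{-2/3}+8/B$ of the optimal saving over not caching, for every catalogue size and all item sizes, popularities and positive refresh rates. Conversely, for every integer $B\ge64$ there is an instance on which every causal policy that respects the capacity loses at least a fraction $B^{-2/3}/100$ against the same benchmark. Neither constant timers nor the Whittle index policy proposed for this model attain this rate. Constant timers with blocking can lose a fraction of order $B^{-1/2}$. On very large catalogues, the index policy can retain only a fraction $O(1/B)$ of the saving.
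\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of the content held at the edge of a network keeps changing at its origin. A cached copy saves a transfer each time it is requested, but it also falls behind the current version. An edge cache must therefore decide how long each copy deserves its space. The answer can differ by many orders of magnitude between items of the same catalogue.

The Age-of-Version model of \cite{fresh} makes this trade-off precise. In this model, Abolhassani, Eryilmaz and Hou \cite[Theorem 1]{swift} found the optimal policy for Poisson requests and items of different sizes. It keeps each fetched item for a constant time given in closed form, and it underlies their SwiftCache algorithm. That theorem constrains only the \emph{average} occupancy, so its policy can overflow a physical cache. Koley and Singh \cite{ks} raised this objection and derived a Whittle index policy \cite{whittle} for a hard capacity and equal sizes; see also \cite{ks2}. They support it by simulations and by Whittle's conjecture on asymptotic optimality. We know of no earlier result that determines the order of the gap between the two constraints in this model.

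General theory suggests a gap of square-root order. For weakly coupled Markov decision processes with $N$ heterogeneous finite-state arms, a gap of $O(N^{-1/2})$ is known under mixing assumptions \cite{zhw}. Faster average-reward rates are known for identical arms under non-degeneracy and stability conditions \cite{ggy,hong}, with constants that depend on the instance. Closest in spirit is the work of Balseiro, Ma and Zhang \cite{bmz} on pricing $c$ identical reusable units. Using an insensitive stationary law, they obtain an additive loss of $\tilde O(c^{1/3})$ for a curved reward function as demand and supply grow together. Kim and Randhawa \cite{kr} had found a cube-root loss in queueing systems. The balance between idle capacity and control effort that produces our exponent is the one found in these two papers. There the control acts on admissions. Here it acts on holding times, and the bound has to hold for any mixture of sizes and time scales.

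In this study, we strengthen \cite[Theorem 1]{swift} from an average to a hard capacity $B$, at a relative loss of $O(B^{-2/3})$. We keep its assumptions of Poisson requests and known rates, and we require room for at least $64$ copies of the largest item. The constants are explicit and do not depend on the catalogue. We also prove that no causal policy has a better worst-case exponent against this benchmark. The policy, which we call \emph{elastic timers}, speeds the timers up when space is short and slows them down otherwise. Its analysis uses two existing tools: the insensitivity of networks with balanced service speeds \cite{bp,zachary}, and the zero-bias coupling \cite{gr}. The main new step is an inequality that bounds the loss of each item by a static quantity in which the time scales of the items do not appear.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the upper and lower bounds, and Section~\ref{sec:policy} presents the policy. Section~\ref{sec:comparison} compares it with constant timers and with the index policy. Section~\ref{sec:conclusion} concludes. The two theorems are proved in the appendix.

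\section{System Model}
\label{sec:model}

We use the model of \cite{swift}. A local cache, initially empty, serves requests for $N$ items. Sizes are measured in units of the largest item, so item $n$ has size $b_n\in(0,1]$. Requests for the items form independent Poisson processes with rates $r_n=\beta p_n>0$, where $\beta$ is the total rate and $(p_n)$ is the popularity profile. Item $n$ is updated at the origin at rate $\lambda_n>0$. All rates are known.

\noindent\textbf{Age Dynamics:} Let $s_n(t)$ be the time since the last fetch of item $n$ before $t$, with $s_n(t)=\infty$ if there was none. The cache does not see the updates, and the expected Age-of-Version of its copy is $\lambda_ns_n(t)$.

\noindent\textbf{Fetching and Aging Costs:} A fetch of item $n$ costs $f_n=b_nc_f>0$. Serving the cached copy costs $a_ns_n(t)$, where $a_n=c_a\lambda_n>0$. Each request is served at once, either from the cache or by a fetch, and a fetched copy need not be stored. The cache may evict at any time for free. It may also make \emph{proactive} fetches, which serve no request.

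\noindent\textbf{Problem Statement:} A policy $\cA$ is any causal rule, possibly randomized, for these decisions. Its cost $C(\cA)$ is the upper limit, as $T\to\infty$, of its expected cost on $[0,T]$ divided by $T$. Operating without a cache costs $C^0=\sum_nr_nf_n$, and we call
\[
G(\cA)=C^0-C(\cA)
\]
the \emph{gain} of $\cA$. Let $S(t)$ be the set of cached items. The constraint of \cite{swift} is
\begin{equation}
\label{eq:avg}
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\sum_{n\in S(t)}b_n\,dt\le B.
\end{equation}
We write $C^*(B)$ and $G^*(B)=C^0-C^*(B)$ for the optimal cost and gain under \eqref{eq:avg}. Our aim is to approach them under the hard constraint
\begin{equation}
\label{eq:hard}
\sum_{n\in S(t)}b_n\le B\quad\text{for all }t\ge0.
\end{equation}

\section{The Cost of a Hard Capacity}
\label{sec:main}

In this section, we compare the two constraints. Our main result is the following theorem.

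\begin{theorem}
\label{thm:upper}
Consider any instance of the model of Section~\ref{sec:model} with $B\ge64$, and let
\[
\varepsilon=3B^{-2/3}+8B^{-1}.
\]
The elastic timer policy $\mathrm{ET}$ of Algorithm~\ref{alg:et} satisfies the hard constraint \eqref{eq:hard}, and
\begin{equation}
\label{eq:main}
C(\mathrm{ET})-C^*(B)\le\varepsilon\min\{G^*(B),\,2C^*(B/2)\}.
\end{equation}
\end{theorem}

\begin{proof}[Proof outline]
The speeds are chosen so that the cached set has an explicit stationary law. The loss is then at most the value of the idle space plus a mean squared distortion of the speeds. We bound the idle space by $\varepsilon B$ and the distortion by $\varepsilon$. The appendix gives the complete argument.
\end{proof}

Since \eqref{eq:hard} implies \eqref{eq:avg}, the same bound holds against the best policy for the hard constraint. The first term of the minimum says that $\mathrm{ET}$ keeps a fraction $1-\varepsilon$ of the optimal gain. The second is useful when caching removes most of the cost. It gives the cost ratio $1+O(B^{-2/3})$ whenever halving the cache raises the optimal cost by at most a constant factor.

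The next theorem shows that the exponent in \eqref{eq:main} is the right one.

\begin{theorem}
\label{thm:lower}
For every integer $B\ge64$ there is an instance with at most $B+B^{2/3}$ unit-size items of two types on which every policy $\cA$ satisfying \eqref{eq:hard} has
\[
C(\cA)-C^*(B)\ge\tfrac1{100}B^{-2/3}\,C^0 .
\]
\end{theorem}

\begin{proof}[Proof outline]
The instance has on the order of $B^{2/3}$ popular and volatile items. The number of fresh copies among them fluctuates on the scale $B^{1/3}$. Every shortfall is paid for by idle space, stale copies or proactive fetches. The details are in the appendix.
\end{proof}

Both $G^*(B)$ and $C^*(B/2)$ are at most $C^0$. Hence each of the two bounds in \eqref{eq:main} is tight in the worst case, up to an absolute constant.

Both proofs use the solution of the average-constrained problem. For a storage price $\alpha\ge0$, the timers of \cite{swift} are
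\begin{equation}
\label{eq:timer}
\tau_n(\alpha)=\frac1{r_n}\left(\sqrt{1+\frac{2(r_nf_n-\alpha b_n)^+}{a_n}}-1\right).
\end{equation}
Omitting $\alpha$ where it is clear, define
\begin{gather*}
x_n=\frac{r_n\tau_n}{1+r_n\tau_n},\qquad H_n=\frac{a_n}2(r_n\tau_n)^2,\\
\mu(\alpha)=\sum_nb_nx_n,\qquad D_B(\alpha)=\alpha B+\sum_nH_n .
\end{gather*}
Equation \eqref{eq:timer} is equivalent to
\begin{equation}
\label{eq:identity}
(r_nf_n-\alpha b_n)^+=a_nr_n\tau_n+H_n .
\end{equation}
The function $\mu$ is continuous and nonincreasing, and it vanishes for large $\alpha$. The following proposition is \cite[Theorem 1]{swift} in dual form. We include a short proof for completeness.

\begin{proposition}
\label{prop:dual}
For $B>0$ we have $G^*(B)=\min_{\alpha\ge0}D_B(\alpha)$. The constant timers $\tau_n(\alpha^*)$ are optimal under \eqref{eq:avg}, where $\alpha^*$ is the least $\alpha\ge0$ with $\mu(\alpha)\le B$.
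\end{proposition}

\begin{proof}
Summing Lemma~\ref{lem:dual} of the appendix over $n$ gives $G^*(B)\le D_B(\alpha)$ for every $\alpha\ge0$. Now use the constant timer $\tau_n(\alpha)$. By the renewal-reward theorem, item $n$ is cached for a fraction $x_n$ of the time, its fetching cost is $(1-x_n)r_nf_n$, and its aging cost is $(1-x_n)H_n$. By \eqref{eq:identity}, its gain is
\begin{equation}
\label{eq:constgain}
r_nf_nx_n-(1-x_n)H_n=\alpha b_nx_n+H_n .
\end{equation}
At $\alpha^*$ these gains sum to $D_B(\alpha^*)$, because $\alpha^*(B-\mu(\alpha^*))=0$.
\end{proof}

\section{Elastic Timers}
\label{sec:policy}

In this section, we construct the policy of Theorem~\ref{thm:upper}. Set
\begin{equation}
\label{eq:params}
\theta=\sqrt3\,B^{-1/3},\quad \kappa=\ln(1+\theta),\quad m=2B^{1/3}+5,
\end{equation}
and define the weight function
\begin{equation}
\label{eq:phi}
\varphi(u)=\begin{cases}(u^+)^2,&u\le m,\\ m^2e^{-\kappa(u-m)},&u>m.\end{cases}
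\end{equation}
Let $\alpha$ be the least nonnegative price with $\mu(\alpha)\le B-m+2$, and put $K=\mu(\alpha)+m-2$. For $B\ge64$ we have $B-m+2>0$, and therefore
\begin{equation}
\label{eq:K}
\mu(\alpha)>0,\qquad 0<K\le B,\qquad \alpha K=\alpha B .
\end{equation}
The \emph{headroom} of a set $S$ of items is $u(S)=K-\sum_{n\in S}b_n$.

\begin{algorithm}
\caption{Elastic Timers}
\label{alg:et}
\begin{algorithmic}[1]
\Require $K$, $\varphi$, and the timers $\tau_n=\tau_n(\alpha)$
\State Start with $S=\emptyset$.
\State On a request for $n\in S$, serve the cached copy.
\State On a request for $n\notin S$, fetch and serve it. If $\tau_n>0$ and $b_n<u(S)$, add $n$ to $S$ with counter $z_n=\tau_n$.
\State At all times, decrease each $z_n$, $n\in S$, at speed
\Statex \hspace{3em}$\sigma_n(S)=\varphi(u(S)+b_n)\,/\,\varphi(u(S))$.
\State When $z_n$ reaches $0$, evict item $n$.
\end{algorithmic}
\end{algorithm}

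The headroom always stays positive, so \eqref{eq:hard} holds. When $u>m$, the timers run at the slightly reduced speeds $(1+\theta)^{-b_n}$. When $u\le m-1$, they run at speeds $(1+b_n/u)^2$, which grow without bound as the cache fills. We will see that this keeps the mean headroom at $O(B^{1/3})$, although the occupancy under constant timers can fluctuate on the scale $B^{1/2}$.

The policy is deterministic and fetches only on a miss. Like the policy of \cite{swift}, it needs a single search for a price. With equal sizes all counters share one speed, so one virtual clock and a priority queue implement it in $O(\log B)$ time per event.

\section{Comparison to Constant Timers and Index Policies}
\label{sec:comparison}

In this section, we examine two other ways to meet a hard capacity. Throughout, sizes are $1$, $c_f=1$, and $B\ge64$ is an integer.

The direct adaptation of \cite{swift} keeps the constant timers \eqref{eq:timer} and stores a fetched item only if a slot is free. Tuning the price does not take it past the square-root rate.

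\begin{proposition}
\label{prop:constant}
Take $2B$ items with $r_n=4$ and $a_n=2$. At every price, constant timers with blocking have gain at most $\bigl(1-\frac1{16}B^{-1/2}\bigr)G^*(B)$.
\end{proposition}

\begin{proof}
At price $1$ we have $r_n\tau_n=1$, $H_n=1$ and $\mu=B$, so $G^*(B)=3B$. At any price the items share one timer $y/4$. If $y=0$ the gain is zero, so let $y>0$. Apply Lemma~\ref{lem:product} of the appendix with $K=B+\frac12$ and $\varphi=\one_{(0,\infty)}$. The stationary law $(q_j)$ of the number $F$ of free slots satisfies
\[
\frac{q_{j+1}}{q_j}=\frac{B-j}{(B+j+1)\,y},\qquad 0\le j<B .
\]
Clearing denominators and summing gives $B-\E F=yM$, where $M=B+\E F-Bq_0$. A stored copy earns $4-y$ per unit time on average. Using $y^2\ge2y-1$,
\[
G=4yM-y^2M\le2yM+M=3B-(\E F+Bq_0).
\]
Let $J=\lfloor\sqrt B/2\rfloor$, so that $J\ge3\sqrt B/8$. If $q_0\le\dots\le q_J$, then $\E F\ge J/2$. Otherwise some ratio with $j<J$ is below $1$, so every ratio is at most $1/y\le1+2J/(B-J)$. Since $2J^2\le B-J$, it follows that $q_j\le eq_0$ for $j<J$. Hence $\E F\ge J(1-eJq_0)\ge J-Bq_0$. In both cases $\E F+Bq_0\ge3\sqrt B/16$.
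\end{proof}

The Whittle index policy of \cite{ks} fetches only at requests. On a miss with a full cache, it discards the copy of lowest index among the $B+1$ available, and it makes no other evictions. Its indices are determined by \cite[Theorem 2]{ks} as follows. A newly fetched copy has index
\[
\bar W_n=r_n-p_na_n(1-e^{-\beta/a_n}).
\]
A cached copy with $s_n=s<\tau_n(0)$ has the index $W\in[0,\bar W_n]$ that solves, together with an auxiliary variable $\tilde s\ge s$,
\begin{align}
1&=r_na_n(\tilde ss-s^2/2)-Ws+a_n\tilde s,\label{eq:ks1}\\
W&=p_na_n\bigl(\beta(\tilde s-s)+e^{-\beta(\tilde s-s)}-1\bigr).\label{eq:ks2}
\end{align}
Older copies have index $0$. This rule allows a brief burst of volatile items to expel copies that take a long time to return.

\begin{proposition}
\label{prop:whittle}
For every integer $B\ge64$ there is an instance with two item types on which the Whittle index policy has gain at most $(9/B)\,G^*(B)$.
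\end{proposition}

\begin{proof}
Take $B$ cold items with $r_n=1$, $a_n=\eta$, and $L$ hot items with $r_n=4$, $a_n=L$. For a cold item, $H_n(0)\to1$ as $\eta\to0$. Caching only cold items thus shows, by \eqref{eq:constgain}, that $G^*(B)\ge B-1$ for small $\eta$.

Cold indices are at most $1$. A hot item has $p_na_n\le1$, so $\bar W_n\ge3$. Let $L>B$ and $h=1/(4L)$; then $h<\tau_n(0)$ for hot items. For a hot copy with $s\le h$, \eqref{eq:ks1} gives $L\tilde s\ge1/(1+4s)$, and \eqref{eq:ks2} gives
\[
W\ge4L(\tilde s-s)-1\ge\frac4{1+1/L}-2>1 .
\]
So no such copy is discarded while a cold copy is present.

Consider a time window of length $h$. Suppose that at least $B$ hot items that were uncached at its start are requested in it. Then no cold item can stay cached throughout the window, since the cache would hold $B+1$ items. Given the past, this event has probability at least
\[
\gamma_L=\Pr\{\mathrm{Bin}(L-B,1-e^{-1/L})\ge B\},
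\]
which has a positive limit as $L\to\infty$. Stays of cold items begin at total rate at most $B$ and last at most $h/\gamma_L$ in expectation. Their total gain is therefore at most $Bh/\gamma_L$, which tends to $0$.

By Lemma~\ref{lem:dual} at price $0$ and \eqref{eq:identity}, each hot item gains at most $H_n(0)\le r_n^2/(2a_n)=8/L$. For large $L$ the total gain is thus at most $8.5\le9(B-1)/B$.
\end{proof}

The catalogue in this example is far larger than $B$. The proposition rules out a uniform guarantee for the index policy. It does not conflict with good performance when $N$ is proportional to $B$, which is the regime discussed in \cite{ks}.

\section{Conclusion}
\label{sec:conclusion}

With Poisson requests and known rates, the optimal timers for an average capacity can be run in a cache of fixed size by letting their speeds depend on the free space. The relative loss in gain is $O(B^{-2/3})$ for every catalogue, and this is the exact worst-case order of the gap between the two constraints. We have not determined the best constant, and particular catalogues may allow a smaller gap. Obtaining the same guarantee while the rates are being learned remains open.

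\appendix

We first bound what an arbitrary policy can gain from one item. Draw the random seed of the policy at time $0$. Let $I_n(t)$ indicate that a request for $n$ arriving at time $t$ would be served from the cache. By causality $I_n$ is predictable, and $I_n(t)=1$ requires $n\in S(t-)$. Let $P_n(T)$ count the proactive fetches of $n$ in $[0,T]$. We may assume $\E P_n(T)<\infty$, since the cost is infinite otherwise. Let $G_n(T)$ be $r_nf_nT$ minus the expected cost of item $n$ on $[0,T]$. Compensating the Poisson requests gives
\begin{equation}
\label{eq:gain}
G_n(T)=\E\!\int_0^T\! r_nI_n(f_n-a_ns_n)\,dt-f_n\E P_n(T),
\end{equation}
where terms with a factor $I_n=0$ are read as zero.

\begin{lemma}
\label{lem:dual}
For every policy and every $\alpha\ge0$,
\begin{align*}
G_n(T)\le{}&H_nT-(f_n-H_n/r_n)\,\E P_n(T)\\
&+\E\int_0^TI_n\bigl[\alpha b_n-r_na_n(s_n-\tau_n)^+\bigr]dt,
\end{align*}
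and $f_n-H_n/r_n\ge0$.
\end{lemma}

\begin{proof}
Drop the index $n$. The potential $\frac{ra}2((\tau-s(t))^+)^2$ starts at zero and is nonnegative. It decreases at rate $ra(\tau-s)^+$ between fetches, and rises by at most $H/r$ at a fetch. Fetches that serve requests have intensity $r(1-I)$. Hence
\[
0\le\E\!\int_0^T\!\bigl[H(1-I)-Ira(\tau-s)^+\bigr]dt+\frac Hr\E P(T).
\]
Add this to \eqref{eq:gain}. The bound follows from $s+(\tau-s)^+=\tau+(s-\tau)^+$ and from $rf-ar\tau-H\le\alpha b$, which holds by \eqref{eq:identity}. The same identity gives $H\le rf$.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
We find the stationary law of the cached set, bound the gain in terms of this law, and then estimate the two error terms. We write $S+n$ and $S-n$ for adding and removing an item. The first lemma is an instance of classical insensitivity \cite{bp,zachary}, which we verify directly for deterministic counters.

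\begin{lemma}
\label{lem:product}
Run Algorithm~\ref{alg:et} with any timers $\tau_n\ge0$, any $K>0$, and any $\varphi$ that is positive on $(0,\infty)$ and zero elsewhere. The expected fraction of time during which the cached set equals $S$ converges to
\begin{equation}
\label{eq:pi}
\pi(S)\propto\varphi(u(S))\prod_{n\in S}r_n\tau_n .
\end{equation}
\end{lemma}

\begin{proof}
Call $S$ allowed if $u(S)>0$ and $\tau_n>0$ for all $n\in S$. The pair $(S,z)$ is a Markov process on the disjoint union of the boxes $\prod_{n\in S}(0,\tau_n]$ over allowed $S$, where the box of $\emptyset$ is one point. There are finitely many speeds, all positive. Let $\nu$ be the finite measure with constant density $w(S)=\varphi(u(S))\prod_{n\in S}r_n$ on the box of $S$. Whenever $n\notin S$ and $S+n$ is allowed,
\begin{equation}
\label{eq:balance}
w(S+n)\,\sigma_n(S+n)=w(S)\,r_n .
\end{equation}

Start from $\nu$ and run for a short time $h$. Two transitions require two requests, or a request and an initial counter of size $O(h)$, or two such counters. These events have measure $O(h^2)$. Let $R(S)$ be the sum of $r_n$ over $n\notin S$ with $S+n$ allowed. Up to errors of total mass $O(h^2)$, the box of $S$ receives three contributions.
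\begin{itemize}
\item Paths with no transition translate the box. They give density $w(S)(1-hR(S))$ outside the slabs $\{z_n>\tau_n-h\sigma_n(S)\}$, $n\in S$.
\item An expiry from $S+n$ adds density $h\,w(S+n)\sigma_n(S+n)$. By \eqref{eq:balance}, these terms sum to $h\,w(S)R(S)$.
\item An admission from $S-n$ fills the $n$th slab with density $w(S-n)r_n/\sigma_n(S)$. By \eqref{eq:balance}, this equals $w(S)$.
\end{itemize}
The measure at time $h$ is thus within $O(h^2)$ of $\nu$ in total variation. Markov kernels contract total variation. Splitting $[0,t]$ into $j$ steps shows that the measure at time $t$ is within $O(1/j)$ of $\nu$ for every large $j$. So $\nu$ is invariant.

A request-free interval of a sufficiently large fixed length empties the cache from any state. The process therefore regenerates at $\emptyset$ with finite mean cycle length, and its time averages converge to its unique invariant law. Integrating $\nu$ over each box gives \eqref{eq:pi}.
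\end{proof}

We return to the parameters of Section~\ref{sec:policy}. For $n\notin S$ and $\pi(S)>0$, let
\[
\rho_n(S)=\frac{\varphi(u(S)-b_n)}{\varphi(u(S))}.
\]
This is $1/\sigma_n(S+n)$ if item $n$ fits, and $0$ otherwise. Define the mean headroom and the distortion of item $n$ by
\[
\bar u=\sum_S\pi(S)u(S),\quad
\delta_n=\sum_{S\not\ni n}\pi(S)(1-\rho_n(S))^2 .
\]
All such sums run over the support of $\pi$. The next lemma removes the time scales from the problem.

\begin{lemma}
\label{lem:loss}
$G(\mathrm{ET})\ge D_B(\alpha)-\alpha\bar u-\sum_nH_n\delta_n$.
\end{lemma}

\begin{proof}
Fix $n$ with $\tau_n>0$ and put $y=r_n\tau_n$. Consider one stay of $n$ in the cache, cut off at time $T$ if necessary, and let $L$ be its length. The integral of $\sigma_n$ over the stay is at most $\tau_n$. By the Cauchy--Schwarz inequality,
\[
\int s_n\,dt=\frac{L^2}2\le\frac{\tau_n}2\int\frac{dt}{\sigma_n(S(t))},
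\]
with both integrals taken over the stay. By \eqref{eq:gain} and Lemma~\ref{lem:product}, the long-run gain $g_n=\liminf_TG_n(T)/T$ satisfies
\[
g_n\ge\sum_{S\ni n}\pi(S)\Bigl(r_nf_n-\frac{a_ny}{2\sigma_n(S)}\Bigr).
\]
By \eqref{eq:pi}, $\pi(S+n)=y\rho\,\pi(S)$, where $\rho=\rho_n(S)$. By \eqref{eq:identity}, $r_nf_n-\alpha b_n=a_n(y+y^2/2)$. Since $H_n=a_ny^2/2$,
\begin{align*}
&g_n-\alpha b_n\sum_{S\ni n}\pi(S)\\
&\quad\ge H_n\sum_{S\not\ni n}\pi(S)\,(2\rho+y\rho-\rho^2)\\
&\quad=H_n\sum_{S\not\ni n}\pi(S)\bigl[(1+y\rho)-(1-\rho)^2\bigr]\\
&\quad=H_n(1-\delta_n).
\end{align*}
The last step uses $\pi(S)(1+y\rho)=\pi(S)+\pi(S+n)$. If $\tau_n=0$, both sides of this inequality vanish. Summing over $n$ gives $G(\mathrm{ET})\ge\alpha(K-\bar u)+\sum_nH_n(1-\delta_n)$, and $\alpha K=\alpha B$ by \eqref{eq:K}.
\end{proof}

\begin{lemma}
\label{lem:static}
We have $\delta_n\le(1-x_n)\theta^2$ for all $n$, and $\bar u\le m+1/\theta+3$.
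\end{lemma}

\begin{proof}
Let $X_n$ be independent Bernoulli variables with means $x_n$. Put $U=K-\sum_nb_nX_n$ and $V_n=U+b_nX_n$. Then $\E U=m-2$, and $V_n$ is independent of $X_n$. By \eqref{eq:pi}, $\pi$ is the law of $\{n:X_n=1\}$ reweighted by $\varphi(U)$. Therefore
\begin{equation}
\label{eq:ratios}
\bar u=\frac{\E[U\varphi(U)]}{\E\varphi(U)},\qquad
\delta_n=(1-x_n)\frac{\E\chi_n(V_n)}{\E\varphi(U)},
\end{equation}
where $\chi_n(v)=(\varphi(v)-\varphi(v-b_n))^2/\varphi(v)$ for $v>0$, and $\chi_n(v)=0$ for $v\le0$. We will use
\begin{equation}
\label{eq:elem}
\theta^2(m-5)^2=12,\qquad 1/\kappa\le1/\theta+1/2.
\end{equation}
The second relation follows from $\ln(1+\theta)\ge2\theta/(2+\theta)$.

\emph{Step 1: a unimodal variable close to $U$.}
We use the following facts from \cite[Lemma 2.1]{gr}. The zero-biased law of a centered variable $\xi$ with finite positive variance has density $w\mapsto\E[\xi\one\{\xi>w\}]/\operatorname{Var}\xi$. This density is nondecreasing for $w<0$ and nonincreasing for $w>0$. If $\xi$ is a sum of independent centered variables, this law is obtained as follows. Choose a summand independently, with probability proportional to its variance, and replace it by an independent variable having the zero-biased law of that summand.

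Apply this to $U-\E U=\sum_nb_n(x_n-X_n)$, whose variance is positive because $\mu(\alpha)>0$ and all $x_n<1$. The zero-biased law of a two-valued variable is uniform between its two values. We obtain a variable $U^*$ with $|U^*-U|\le1$ whose density is unimodal about $m-2$. Such a density is a mixture of uniform densities on intervals having $m-2$ as an endpoint. Consequently, $\E g(U^*)\ge0$ for every bounded $g$ whose integral over each such interval is nonnegative.

\emph{Step 2: the distortion.}
Let $g(w)=\theta^2((w-1)^+)^2-4$ on $(-2,m-2]$, and $g=0$ elsewhere. We claim that
\begin{equation}
\label{eq:pointwise}
\theta^2\varphi(U)-\chi_n(V_n)\ge g(U^*).
\end{equation}
If $U^*\le-2$, then $V_n\le0$ and the claim is clear.

If $-2<U^*\le m-2$, then $U\le V_n\le m$, so $\varphi(U)\ge((U^*-1)^+)^2$. For $0<v\le m$ we have $0\le\varphi(v)-\varphi(v-b_n)\le2v$. Hence $\chi_n(V_n)\le4$, and the claim holds.

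If $U^*>m-2$, then $V_n$ and $V_n-b_n$ both exceed $m-4$. By \eqref{eq:elem}, $m-4\ge2/\kappa$, so $\ln\varphi$ is $\kappa$-Lipschitz on $[m-4,\infty)$. Let $\varphi_-$ be the smaller of $\varphi(V_n)$ and $\varphi(V_n-b_n)$. These two values differ by at most $(e^\kappa-1)\varphi_-=\theta\varphi_-$. Since $U\in\{V_n,V_n-b_n\}$, we get $\chi_n(V_n)\le\theta^2\varphi_-\le\theta^2\varphi(U)$. This proves \eqref{eq:pointwise}.

By \eqref{eq:elem} and the inequality of arithmetic and geometric means,
\[
\int_{-2}^{m-2}g(w)\,dw=\frac{4(m-3)^3}{(m-5)^2}-4m\ge0 .
\]
As $g$ is nondecreasing on $(-2,m-2]$, its integral over every interval with endpoint $m-2$ is nonnegative. Step 1 and \eqref{eq:pointwise} give $\E\chi_n(V_n)\le\theta^2\E\varphi(U)$. The bound on $\delta_n$ follows from \eqref{eq:ratios}.

\emph{Step 3: the headroom.}
Let $d=1/\kappa+5/2$ and $\psi(t)=(d-t)e^{-\kappa t}$. Define
\[
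\tilde g(m+t)=m^2\min_{|v|\le1}\psi(t+v)\quad\text{for }t\ge1,
\]
and $\tilde g=0$ on $(-\infty,m+1)$. Then
\[
(m+d-U)\varphi(U)\ge\tilde g(U^*).
\]
Indeed, if $U^*<m+1$, then $U<m+d$ and the left side is nonnegative. Otherwise $U\ge m$, and the left side equals $m^2\psi(U-m)$.

The function $\psi$ decreases up to $t_0=d+1/\kappa$ and increases afterwards. Hence
\begin{align*}
\frac1{m^2}\int\tilde g(w)\,dw&=\int_2^\infty\psi(t)\,dt+2\psi(t_0)\\
&=\frac1\kappa\Bigl(\frac{e^{-2\kappa}}2-2e^{-2-5\kappa/2}\Bigr)>0 .
\end{align*}
Moreover, $\tilde g$ is nonnegative up to $m+d-1$ and negative afterwards. Its integral over every interval with endpoint $m-2$ is therefore nonnegative. Step 1 and \eqref{eq:ratios} give $\bar u\le m+d$, and $d\le1/\theta+3$ by \eqref{eq:elem}.
\end{proof}

We now combine the lemmas. By \eqref{eq:params}, $\theta^2\le\varepsilon$ and $m+1/\theta+3\le\varepsilon B$. Put
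\[
A=\sum_n(1-x_n)H_n,\qquad \Delta=D_B(\alpha)-G^*(B).
\]
Proposition~\ref{prop:dual} shows that $\Delta\ge0$. Lemmas~\ref{lem:loss} and~\ref{lem:static} yield
\begin{equation}
\label{eq:gap}
C(\mathrm{ET})-C^*(B)\le\varepsilon(\alpha B+A)-\Delta .
\end{equation}
Note that $\varepsilon\le1/2$ for $B\ge64$. Since $\alpha B+A\le D_B(\alpha)=G^*(B)+\Delta$, the right side of \eqref{eq:gap} is at most $\varepsilon G^*(B)$.

For the other bound, Proposition~\ref{prop:dual} at capacity $B/2$ gives $G^*(B/2)\le D_B(\alpha)-\alpha B/2$, that is,
\[
\alpha B\le2\bigl(\Delta+C^*(B/2)-C^*(B)\bigr).
\]
The quantity $A$ is the aging cost of the constant timers $\tau_n(\alpha)$, and it increases with each timer. Since $\alpha\ge\alpha^*$, it is at most the aging cost of the optimal timers, so $A\le C^*(B)$. The right side of \eqref{eq:gap} is thus at most $2\varepsilon C^*(B/2)-(1-2\varepsilon)\Delta$. Theorem~\ref{thm:upper} follows.

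\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
Take unit sizes and $c_f=1$, and set
\[
\ell=\lceil B^{2/3}/16\rceil,\qquad a=6\sqrt\ell,\qquad r=1+3a/2 .
\]
There are $2\ell$ hot items with $r_n=r$ and $a_n=a$. There are $B-\ell$ cold items with $r_n=1$ and $a_n=\eta$, where $\eta>0$ is small. Since $B\ge64$, we have $\ell\le B^{2/3}/8$, and so
\begin{equation}
\label{eq:C0}
C^0=B+\ell+18\ell^{3/2}\le2B .
\end{equation}

\emph{Step 1: the benchmark.}
At price $1$, hot items have $\tau_n=1/r$, $x_n=1/2$ and $H_n=a/2$, while cold items have $\tau_n=H_n=0$. Thus $D:=D_B(1)=B+\ell a$. Give the hot items their timers at price $1$, and the cold items their timers at price $0$. This policy satisfies \eqref{eq:avg}. By \eqref{eq:constgain}, the hot items gain $\ell+\ell a$ in total, and each cold item gains $\frac\eta2(\sqrt{1+2/\eta}-1)^2$, which tends to $1$. Hence
\begin{equation}
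\label{eq:bench}
G^*(B)\ge D-o(1)\quad\text{as }\eta\to0 .
\end{equation}

\emph{Step 2: a shortage of fresh copies is costly.}
Fix a policy $\cA$ satisfying \eqref{eq:hard}, and let $h=(1+1/a)/r$. Call a hot item \emph{ready} at time $t$ if $I_n(t)=1$ and $s_n(t)\le h$. Let $Z(t)$ be the number of ready items, and let $Y(t)=(\ell-Z(t))^+$. Let $P(T)$ count the proactive fetches of hot items in $[0,T]$.

Apply Lemma~\ref{lem:dual} at price $1$. Its integrand is at most $I_n$ for every item. It is at most $0$ for a hot item that is not ready, because $ra(h-1/r)=1$. The sum of the integrands is therefore at most
\[
\min\{B,\;Z+B-\ell\}=B-Y.
\]
For hot items, $f_n-H_n/r_n=1-a/(2r)\ge2/3$. It follows that
\begin{equation}
\label{eq:short}
DT-\sum_nG_n(T)\ge\E\int_0^TY\,dt+\frac23\E P(T).
\end{equation}

\emph{Step 3: shortages are unavoidable.}
At each time, mark exactly $\ell$ hot items, giving priority to those that are not ready and breaking ties by index. The marking is predictable, and exactly $Y(t)$ hot items are neither ready nor marked. Requests for marked items form a counting process with constant intensity $r\ell$. By Watanabe's characterization \cite{bremaud}, such a process is Poisson.

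Fix $t\ge h$. Every item that is ready at $t$ was fetched during $[t-h,t)$. A fetch of a hot item is either proactive or serves a request for an item that is not ready at that moment. Therefore
\[
Z(t)\le\Pi_t+O_t+Q_t .
\]
The three terms count, within $[t-h,t)$, the requests for marked items, the requests for hot items that are neither ready nor marked, and the proactive fetches of hot items. Consequently,
\[
(\ell-\Pi_t)^+\le Y(t)+O_t+Q_t .
\]
Here $\E O_t=r\,\E\int_{t-h}^tY(v)\,dv$, and $\Pi_t$ is Poisson with mean $\ell+\ell/a$.

For a Poisson variable $\Pi$ with mean $\ell$,
\[
\E(\ell-\Pi)^+=\ell\,\frac{e^{-\ell}\ell^\ell}{\ell!}\ge\frac{\sqrt\ell}e,
\]
since $\ell!\le e\,\ell^{\ell+1/2}e^{-\ell}$. Adding an independent Poisson variable with mean $\ell/a=\sqrt\ell/6$ shows that $\E(\ell-\Pi_t)^+\ge(1/e-1/6)\sqrt\ell\ge\sqrt\ell/5$. Integrating over $t\in[h,T]$ gives
\[
(T-h)\frac{\sqrt\ell}5\le(1+rh)\,\E\int_0^TY\,dt+h\,\E P(T).
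\]
We have $1+rh=2+1/a\le13/6$ and $h\le1$. The right side is therefore at most $13/6$ times the right side of \eqref{eq:short}. Dividing by $T$ and letting $T\to\infty$,
\[
D-G(\cA)\ge\frac6{65}\sqrt\ell\ge\frac3{130}B^{1/3}.
\]
This bound depends on neither $\eta$ nor $\cA$, and $3/130>1/50$. By \eqref{eq:bench} and \eqref{eq:C0}, we can fix $\eta>0$ so that every policy satisfying \eqref{eq:hard} has
\[
C(\cA)-C^*(B)\ge\frac{B^{1/3}}{50}\ge\frac{B^{-2/3}}{100}\,C^0 .
\]
This proves Theorem~\ref{thm:lower}.

\end{document}
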